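# Error laws for which quadratic variance estimators are asymptotically minimax under a rough response

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that we observe

$$Y_j=g(t_j)+\sigma\varepsilon_j,\qquad j=1,\cdots,n,$$

at fixed design points $t_j$. The errors $\varepsilon_j$ are independent with a common known law $P$, which has mean zero, variance one and a finite fourth moment. The scale $\sigma>0$ is unknown, and $g$ is restricted by $\int_0^1|g''(t)|^2dt\le r\sigma^2$ for a given $r$. The vector $\theta=(g(t_1),\cdots,g(t_n))^T$ then ranges over the set $\theta^T\Omega\theta\le r\sigma^2$, where $\Omega$ is the roughness matrix of the natural cubic splines. Its eigenvalues $0=\omega_1=\omega_2<\cdots<\omega_n$ are those of Demmler and Reinsch [7].

For normal errors, Buckley, Eagleson and Silverman [3] studied the minimax estimator of $\sigma^2$ among non-negative quadratic forms which are unbiased for straight lines. Fujioka [8] found it explicitly. His solution has two cases. In the second, which for the criterion of his Theorem 3 is $r^2\ge2\sum\omega_j(\omega_n-\omega_j)$, the estimator no longer depends on $r$ and equals

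$$S=Y^T\Omega Y/\operatorname{tr}\Omega .$$

The relative bias of $S$ ranges over $[0,\tau]$, where $\tau=\tau_n=r/\operatorname{tr}\Omega$.

Fujioka notes that normality can be dropped in his treatment of $g$, but he retains it for $\sigma^2$. When the bias dominates, however, the risk of $S$ is asymptotically the same for every $P$. We therefore ask for which $P$ a multiple of $S$ is as good as any estimator, and how much is lost for the other laws. Put

$$R_n=\inf_{\hat\sigma^2}\ \sup_{\sigma>0,\ \theta^T\Omega\theta\le r\sigma^2}E(\hat\sigma^2/\sigma^2-1)^2,$$

where the infimum is over all estimators. Let $R_n^Q$ be the same quantity for estimators of the form $Y^TDY$, with $D$ arbitrary.

Let $\varphi$ be the characteristic function of $P$. Define $\Lambda=\Lambda(P)$ as the total variation of the finite signed measure $\mu$ which satisfies

$$\int e^{iux}\mu(dx)=-\frac12\,\frac{d^2}{du^2}\left\{\frac{u\varphi'(u)}{\varphi(u)}\right\}.\tag{1.1}$$

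Put $\Lambda=\infty$ if $\varphi$ has a real zero or no such measure exists. Section 2 states three regularity conditions on $\Omega$. Under these conditions, Section 3 shows that

$$R_n/\tau^2\to(1+\Lambda)^{-2},\qquad R_n/R_n^Q\to4(1+\Lambda)^{-2}\qquad(\tau\to0,\ n\tau^2\to\infty).$$

It follows that, in this range, quadratic estimators are asymptotically minimax if and only if $P$ is *self-decomposable*. This means that for every $v>1$ the variable $v^{1/2}\varepsilon_1$ is distributed as $\varepsilon_1+\eta$ for some independent $\eta$.

Section 4 treats laws with all moments for which $\varphi$ has a real zero of multiplicity $k$. For $\tau\le(\log n)^{-2}$ we prove $R_n=O(n^{-1}+\tau^2(n\tau)^{-3/(k+1)})$, and for each $k$ we give a law for which this order is exact. Section 5 verifies the conditions for splines with a quasi-uniform design, where the range of Section 3 is $n^{7/2}\ll r\ll n^4$. It also verifies them for discrete Sobolev balls of fixed radius and smoothness $\alpha$ in dimension $d$, where that range is $\alpha<d/4$.

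Wang, Brown, Cai and Levine [16] obtained the rate $\max(n^{-4\alpha},n^{-1})$ over Hölder classes. Spokoiny [15], Shen, Gao, Witten and Han [14], and Aronow and Lopatto [1] treated multivariate or random designs. Their minimax lower bounds concern rates, for normal errors or for the worst law in a class. Butucea and Matias [4] and Comminges, Collier, Ndaoud and Tsybakov [6] estimated the scale of a known error law under other restrictions on the signal, namely a lower bound on its characteristic function and sparsity. We know of no earlier determination of the constant for a general error law, or of the laws for which quadratic estimators attain it.

## 2. Quadratic estimators and two lemmas

We allow $\Omega$ to be any non-zero, non-negative definite matrix. Put $A=n\Omega/\operatorname{tr}\Omega$. Then $\operatorname{tr}A=n$, $S=Y^TAY/n$, and the parameter space is

$$\Theta=\{(\theta,\sigma):\theta^TA\theta\le n\tau\sigma^2\}.$$

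We use the following conditions, in which $\|\cdot\|$ is the operator norm.

(A1) $\|A\|\le K$ for a constant $K$.

(A2) $\lim_{\kappa\downarrow0}\limsup_n n^{-1}\#\{\text{eigenvalues of }A\text{ not exceeding }\kappa\}=0$.

(A3) $A=B^TB$ for an $n\times n$ matrix $B$ with $\lim_{c\downarrow0}\limsup_n n^{-1}\sum_{j,l}B_{jl}^2\,1\{|B_{jl}|\le c\}=0$.

Constants do not depend on $n,\theta,\sigma$, remainder terms are uniform over $\Theta$, and inequalities are meant for large $n$. Let $\Pi_\kappa$ be the projection on the eigenvectors of $A$ with eigenvalues above $\kappa$. On $\Theta$ we have

$$\|\Pi_\kappa\theta\|^2\le n\tau\sigma^2/\kappa,\tag{2.1}$$

and, under (A1),

$$1\le ES/\sigma^2\le1+\tau,\qquad \operatorname{Var}(S/\sigma^2)\le C(1+\tau)/n.\tag{2.2}$$

Since $\sum\omega_j(\omega_n-\omega_j)\le K(\operatorname{tr}\Omega)^2/n$, Fujioka's second case holds as soon as $n\tau^2\ge2K$.

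If (A1) holds, $\tau$ is bounded and $n\tau^2\to\infty$, then

$$R_n^Q=\{1+o(1)\}\,\tau^2/(2+\tau)^2 .\tag{2.3}$$

Indeed, $2S/(2+\tau)$ attains this value by (2.2). Conversely, let $\sigma=1$. The bias of $Y^TDY$ at $\theta=0$ is $\operatorname{tr}D-1$. Its average over the vectors with coordinates $\pm\tau^{1/2}$ in an eigenbasis of $A$ is $(1+\tau)\operatorname{tr}D-1$. One of these two numbers has modulus at least $\tau/(2+\tau)$.

The first lemma is a form of Le Cam's method of two priors.

**LEMMA 1.** *Take two priors for $\theta$, to be used with $\sigma^2=1$ and $\sigma^2=v>1$ respectively. Let $e_0,e_1$ be their probabilities of falling outside $\Theta$. Let $e$ be the total variation distance between the two marginal laws of $Y$. Then*

$$R_n\ge(1-e-e_0-e_1)\left(\frac{v-1}{v+1}\right)^2.$$

PROOF. Restrict the priors to $\Theta$ without normalizing them. The resulting marginal measures have a common minorant of mass at least $1-e-e_0-e_1$. For every real $x$, Jensen's inequality gives

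$$\frac1{1+v}(x-1)^2+\frac v{1+v}\Big(1-\frac xv\Big)^2\ge\Big(\frac{v-1}{v+1}\Big)^2 .$$

Put $x=\hat\sigma^2$ and integrate against the minorant. ∎

**LEMMA 2.** *Let $\xi_j$ be the rows of a matrix $\Xi$ with $\|\Xi\|\le K_1$. Let $q\ge0$ and $E|\varepsilon_1|^{2q+4}<\infty$. Suppose that the complex valued $C^2$ functions $f_j$ satisfy $|f_j'(x)|+|f_j''(x)|\le c_j(1+|x|)^q$. Then*

$$\operatorname{Var}\sum_jf_j(\xi_j\cdot\varepsilon)\le C\sum_jc_j^2,$$

*where $C$ depends only on $K_1$, $q$ and $P$.*

PROOF. Write $f(\varepsilon)$ for the sum, and let $\varepsilon^{(l)}$ be $\varepsilon$ with its $l$th coordinate replaced by zero. On the segment joining these two points,

$$|\partial_l^2f|\le D_l:=\sum_j\Xi_{jl}^2\,c_j\,(1+|\xi_j\cdot\varepsilon^{(l)}|+K_1|\varepsilon_l|)^q .$$

The inequalities of Cauchy–Schwarz and Rosenthal give $E(1+\varepsilon_l^4)D_l^2\le C\sum_j\Xi_{jl}^2c_j^2$. By Taylor's formula and independence,

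$$E|f(\varepsilon)-f(\varepsilon^{(l)})|^2\le2E|\partial_lf(\varepsilon^{(l)})|^2+E\varepsilon_l^4D_l^2\le4E|\partial_lf(\varepsilon)|^2+E(4\varepsilon_l^2+\varepsilon_l^4)D_l^2 .$$

By the Efron–Stein inequality, the variance is at most the sum of these terms over $l$. It remains to use $\|\nabla f(\varepsilon)\|^2\le K_1^2\sum_j|f_j'(\xi_j\cdot\varepsilon)|^2$. ∎

## 3. Minimax constant for estimating $\sigma^2$

Let $u_*\le\infty$ be the first positive zero of $\varphi$. On $(-u_*,u_*)$ define

$$G(u)=\frac{u\varphi'(u)}{2\varphi(u)},\qquad m(u)=-G''(u).$$

Then $G(0)=G'(0)=0$, $m$ is continuous, $m(0)=1$ and $m(-u)=\overline{m(u)}$. Whenever the arguments lie in this interval,

$$\frac{\varphi(v^{1/2}u)}{\varphi(u)}=\exp\int_1^vG(w^{1/2}u)\frac{dw}w.\tag{3.1}$$

If $\Lambda<\infty$, the measure $\mu$ of (1.1) has total mass one. Hence $\Lambda\ge1$, and the Jordan components $\mu_\pm$ have masses $(\Lambda\pm1)/2$.

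**THEOREM 1.** *Assume* (A1)–(A3), *$\tau\to0$ and $n\tau^2\to\infty$. Then*

$$\lim_{n\to\infty}R_n/\tau^2=(1+\Lambda)^{-2},$$

*where the right side is zero if $\Lambda=\infty$.*

PROOF. *Lower bound.* Let $\Lambda<\infty$. Assuming only (A1), that $\tau$ is bounded and that $n\tau\to\infty$, we show

$$R_n\ge\{1-o(1)\}\,\tau^2/(1+\Lambda+\tau)^2.\tag{3.2}$$

Put $k(u,x)=(e^{iux}-1-iux)/x^2$, with $k(u,0)=-u^2/2$. By Kolmogorov's formula, a finite measure $\nu$ determines a law with characteristic function $\exp\int k(u,x)\nu(dx)$. This law has mean zero, variance $\nu(\boldsymbol R)$ and fourth cumulant $\int x^2\nu(dx)$. Integrating (1.1) twice gives $G(u)=\int k(u,x)\mu(dx)$.

Fix $0<c<1$, and put $\delta=2c\tau/(1+\Lambda)$ and $v=1+\delta$. Let $\nu_\pm$ be the image of $dw\,\mu_\pm(dx)$, $1\le w\le v$, under $(w,x)\mapsto w^{1/2}x$. Let $\eta_\pm$ have the corresponding laws and be independent of $\varepsilon_1$. Their variances are at most $c\tau$. Since $k(w^{1/2}u,x)/w=k(u,w^{1/2}x)$, formula (3.1) says that

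$$\varepsilon_1+\eta_+\ \overset{d}{=}\ v^{1/2}\varepsilon_1+\eta_- .\tag{3.3}$$

Take the $\theta_j$ to be independent copies of $\eta_+$ when $\sigma^2=1$, and of $\eta_-$ when $\sigma^2=v$. Then $e=0$ in Lemma 1.

To bound $e_0$ and $e_1$, split $\mu_\pm$ into its parts on $|x|\le M$ and $|x|>M$. This splits $\theta$ into independent vectors $\theta'+\theta''$. The coordinates of $\theta'$ have fourth cumulant at most $vM^2\tau$. Thus $\theta'^TA\theta'$ has mean at most $cn\tau$ and variance $O(n\tau)=o(n^2\tau^2)$. Also $E\theta''^TA\theta''\le n\tau|\mu|\{|x|>M\}$. By the triangle inequality for $(\theta^TA\theta)^{1/2}$ and Markov's inequality,

$$\limsup_n\Pr(\theta^TA\theta>n\tau)\le C|\mu|\{|x|>M\},$$

where $C$ depends only on $c$. As $M$ is arbitrary, $e_0,e_1\to0$. Lemma 1 and $c\uparrow1$ give (3.2).

*Upper bound.* We estimate a weighted roughness of $\theta$, with weights which separate the excursions charged by $\mu_+$ from those charged by $\mu_-$.

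*Step 1.* Fix $0<\beta_0<(1+\Lambda)/2$. We claim that there is a real trigonometric polynomial $a(x)=\sum_ta_te^{itx}$, with finitely many frequencies $t\in(-u_*,u_*)$, such that

$$0\le a\le1,\qquad\beta:=\sum_ta_tm(t)>\beta_0.\tag{3.4}$$

Suppose first that $u_*=\infty$. We use the Bochner–Schoenberg–Eberlein theorem [12, Theorem 1.9.1]. It says that a continuous function $m$ is the Fourier transform of a measure of norm at most $M$ if and only if $|\sum p_tm(t)|\le M\sup|p|$ for all trigonometric polynomials $p=\sum p_te^{itx}$. Hence $\Lambda$ is the supremum of $|\sum p_tm(t)|$ over $|p|\le1$. Multiply $p$ by a constant of modulus one to make the sum positive. Since $m(-t)=\overline{m(t)}$, passing to the real part of $p$ leaves the sum unchanged. Now take $a=(1+p)/2$.

If $u_*<\infty$, then $m$ is unbounded on $[0,u_*)$. Otherwise $\varphi'/\varphi$ would be bounded there, and $\varphi(u_*)$ could not vanish. In this case take $p(x)=\cos(tx+x_0)$ with $|m(t)|$ large and a suitable phase $x_0$. This proves (3.4).

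*Step 2.* Fix a small $\rho>0$. By (A3), choose $c$ so that the entries of $B$ with $|B_{jl}|\le c$ have sum of squares at most $\rho n$. Put $N_{jl}=1\{|B_{jl}|>c\}$. Each row and column of $N$ contains at most $K/c^2$ ones, so $\|N\|\le K/c^2$.

By (A2), choose $\kappa$ so that $\|N\|^2\operatorname{tr}(I-\Pi_\kappa)\le\rho^3n$. Then at most $\rho n$ rows of $N-N\Pi_\kappa$ have length greater than $\rho$. Let $L$ be $N\Pi_\kappa$ with those rows replaced by zero. By (2.1) and the construction,

$$\|L\|\le C,\quad\|L\theta\|^2\le Cn\tau\sigma^2,\quad|L_{jl}|\le1+\rho,\quad\sum_{j,l}B_{jl}^2\,1\{|L_{jl}-1|>\rho\}\le(K+1)\rho n.\tag{3.5}$$

Here and in the next two steps, constants may depend on $a$ and $\rho$.

*Step 3.* Let $\ell_j$ and $b_j$ be the rows of $L$ and $B$. Consider the vectors $\xi=t\ell_j+z\rho b_j$, where $t$ is a frequency of $a$ and $|z|\le1$. They have bounded length. For all small $\rho$, their coordinates lie in one compact subinterval of $(-u_*,u_*)$, on which $\log\varphi(u)$, $G(u)$ and $uG'(u)$ are $O(u^2)$. Consequently the functions

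$$e(\xi;y)=e^{i\xi\cdot y}\Big/\prod_l\varphi(\xi_l)$$

are uniformly bounded. Define the real statistic

$$F(y)=\frac1{n\rho^2}\sum_j\sum_ta_t\{2e(t\ell_j;y)-e(t\ell_j+\rho b_j;y)-e(t\ell_j-\rho b_j;y)\}.$$

Let $s>0$ be non-random, and suppose that $\delta=\sigma^2/s^2-1$ satisfies $|\delta|\le3\tau$. By (3.1),

$$Ee(\xi;Y/s)=e^{i\xi\cdot\theta/s}+\delta\sum_lG(\xi_l)+O(\tau|\xi\cdot\theta|/\sigma+\tau^2).$$

The average over $j$ of the remainder is $O(\tau^{3/2})$, by (3.5) and $\|B\theta\|^2\le n\tau\sigma^2$. Lemma 2 with $q=0$ gives $\operatorname{Var}F(Y/s)=O(1/n)$. Therefore

$$F(Y/s)=h+\beta_n\delta+o_P(\tau),\tag{3.6}$$

where

$$h=\frac1n\sum_j\frac{2-2\cos(\rho\, b_j\cdot\theta/s)}{\rho^2}\,a(\ell_j\cdot\theta/s)$$

and, on writing second differences of $G$ as integrals,

$$\beta_n=\frac1n\sum_{j,l}B_{jl}^2\int_{-1}^1(1-|z|)\sum_ta_t\,m(tL_{jl}+z\rho B_{jl})\,dz .$$

Since $0\le a\le1$, we have $0\le h\le\tau(1+\delta)$. The weights $B_{jl}^2/n$ sum to one, and $m$ is bounded and uniformly continuous on the compact subinterval above. Hence (3.5) shows that $\limsup_n|\beta_n-\beta|\to0$ as $\rho\to0$. Fix $\rho$ so that $\beta_n\ge\beta_0$ for large $n$.

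*Step 4.* We use a discretized preliminary estimator, in the manner of Le Cam. Let $s^2$ be the largest number $e^{p\tau}$, $p$ an integer, which does not exceed $S$. Let $\hat\delta$ be the point of $[-3\tau,3\tau]$ nearest to $\{F(Y/s)-\tau/2\}/\beta_n$. Put

$$\hat\sigma^2=s^2(1+\hat\delta),$$

with $\hat\sigma^2=0$ if $S=0$.

By (2.2), $|\log(s^2/\sigma^2)|\le2\tau$ with probability tending to one. At most five grid values satisfy this inequality, so (3.6) holds for the random $s$. Thus

$$|\hat\sigma^2/\sigma^2-1|=|\hat\delta-\delta|/(1+\delta)\le\tau/(2\beta_0)+o_P(\tau).$$

Moreover, $|\hat\sigma^2/\sigma^2-1|\le C\tau+C|S-ES|/\sigma^2$ always, and the last term has mean square $o(\tau^2)$. It follows that $\limsup R_n/\tau^2\le(2\beta_0)^{-2}$. Letting $\beta_0\uparrow(1+\Lambda)/2$ completes the proof. ∎

The next theorem identifies the laws for which nothing is gained.

**THEOREM 2.** *Assume* (A1)–(A3) *and $n\tau^2\to\infty$.*

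(i) *If $P$ is self-decomposable and $\tau$ is bounded, then $R_n/R_n^Q\to1$, and $2S/(2+\tau)$ is asymptotically minimax among all estimators.*

(ii) *If $P$ is not self-decomposable and $\tau\to0$, then $R_n/R_n^Q\to4(1+\Lambda)^{-2}<1$.*

PROOF. By (2.3), (3.2) and Theorem 1, it suffices to show that $P$ is self-decomposable if and only if $\Lambda=1$. If $\Lambda=1$, then $\mu_-=0$, and (3.3) holds with $\eta_-=0$ for every $v>1$.

Conversely, a self-decomposable law is infinitely divisible [13, Section 15], so $\varphi$ has no real zero. The function $\varphi_v(u)=\varphi(v^{1/2}u)/\varphi(u)$ is the characteristic function of a law with mean zero and variance $v-1$. Hence $-\varphi_v''/(v-1)$ is also a characteristic function. As $v\downarrow1$, it tends pointwise to the continuous function $m$. By the continuity theorem, $\mu$ exists and is a probability measure. ∎

REMARK. For a self-decomposable law, $2G$ is the exponent of the Lévy process in the integral representation of Jurek and Vervaat [10]. The idea behind (3.3), of moving the negative part of a signed Lévy measure to the other side of a convolution identity, comes from the theory of quasi-infinitely divisible laws. See Lindner, Pan and Sato [11].

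## 4. Minimax rate when $\varphi$ has a real zero

For $\Lambda=\infty$, Theorem 1 gives only $R_n=o(\tau^2)$. A zero of finite multiplicity yields a faster rate. Let $P_k$ be the law of $(3k)^{-1/2}(X_1+\cdots+X_k)$, where the $X_l$ are independent with density $(2\pi)^{-1/2}x^2e^{-x^2/2}$. Its characteristic function is $\{1-u^2/(3k)\}^ke^{-u^2/6}$.

**THEOREM 3.** *Assume* (A1), (A2) *and $0<\tau\le(\log n)^{-2}$. Suppose that $P$ has moments of all orders and that $\varphi$ has a real zero $u_0$ of finite multiplicity $k$. Then, for large $n$,*

$$R_n\le C\{n^{-1}+\tau^2(n\tau)^{-3/(k+1)}\}.\tag{4.1}$$

*For $P=P_k$ the reverse inequality also holds, with another positive constant.*

PROOF. We first dispose of the term $n^{-1}$. Let $P=P_k$ and $\theta=0$. The data are functions of $kn$ variables distributed as $\sigma X_1$, and $X_1^2$ is $\chi_3^2$. So the Kullback–Leibler divergence of $\sigma^2=v>1$ from $\sigma^2=1$ is at most $3kn(v-1)^2/4$. Lemma 1 gives $R_n\ge c/n$.

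If $\tau<n^{-1/2}$, the right side of (4.1) has order $n^{-1}$, which $S$ attains. Assume from now on that $\tau\ge n^{-1/2}$, and put $M_*=(n\tau)^{1/(2k+2)}$. Fix an even smooth function $\chi$ which is one on $[-1,1]$ and zero outside $[-2,2]$.

*Upper bound. Step 1.* Fix $0<\rho<1/2$ and choose $\Pi=\Pi_\kappa$ with $\operatorname{tr}(I-\Pi)\le\rho n/2$. The set $J=\{j:\Pi_{jj}\ge1-\rho\}$ has at least $n/2$ elements. For $j\in J$, let $\ell_j$ be the $j$th row of $\Pi$ divided by $\Pi_{jj}$. Then

$$\ell_j\cdot Y/\sigma=\varepsilon_j+Z_j,$$

where $Z_j$ is independent of $\varepsilon_j$. It has mean $\zeta_j=\ell_j\cdot\theta/\sigma$, variance at most $2\rho$, and bounded central moments of each order. By (2.1), $\sum_J\zeta_j^2\le Cn\tau$.

For $M\ge1$ put

$$w_M(y)=y^{k-1}\chi(y/M),\qquad\psi_M(y)=e^{iu_0y}w_M(y),\qquad T_M(s)=\frac1{|J|}\sum_J\psi_M(\ell_j\cdot Y/s).$$

The mean $t_M(x)=ET_M(\sigma e^{-x})$ is the average over $J$ of $EH(Z_j,x)$, where $H(z,x)=E\psi_M(e^x(z+\varepsilon_1))$.

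Expand $w_M(z+\varepsilon_1)$ about $z$. The terms of degree $l<k$ contribute nothing to $H(z,0)$, because $E\varepsilon_1^le^{iu_0\varepsilon_1}=0$. The derivative $w_M^{(k)}$ is $O(1/M)$ and vanishes on $[-M,M]$. Hence

$$|H(z,0)|\le CM^{-1}E|\varepsilon_1|^k1\{|z|+|\varepsilon_1|\ge M\}.$$

Markov's inequality now gives, for a constant $C_1$,

$$|t_M(0)|\le b(M):=C_1(\tau M^{-3}+M^{-2k-2}).\tag{4.2}$$

*Step 2.* Let $|x|\le1/M$. We have $\partial_xH=Ee^{iu_0y}\tilde w(y)$, where $y=e^x(z+\varepsilon_1)$ and $\tilde w(y)=iu_0yw_M(y)+yw_M'(y)$. For $l\le k$,

$$|\tilde w^{(l)}|\le CM^{k-l},\qquad|\varphi^{(l)}(e^xu_0)|\le CM^{l-k}.$$

Expanding $\tilde w$ about $e^xz$, with remainder of order $k$, we see that $\partial_xH$ is bounded uniformly in $z$ and $M$.

For $|z|\le1$, replacing $\chi$ by one changes $\partial_xH$ by $O(1/M)$. The resulting function is smooth in $(z,x)$, and its value at $(0,0)$ is $\gamma=iu_0E\varepsilon_1^ke^{iu_0\varepsilon_1}\ne0$. Thus, for all $z$,

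$$|\partial_xH(z,x)-\gamma|\le C_0(|z|+1/M),$$

where $C_0$ does not depend on $\rho$. The average of $E|Z_j|$ is at most $(2\rho)^{1/2}+o(1)$. Choose $\rho$ small and then $M_0$ large. For $M\ge M_0$ and $|x|\le1/M$ we obtain $|t_M'(x)-\gamma|\le|\gamma|/2$ and

$$|t_M(x)-t_M(0)|\ge|\gamma x|/2,\qquad b(M)\le|\gamma|/(16M).\tag{4.3}$$

*Step 3.* Put $M_p=2^pM_0$ for $0\le p\le p_*$, where $p_*$ is the last index with $M_p\le M_*$. Let

$$U=\max_p\sup_{|x|\le1/M_p}|T_{M_p}(\sigma e^{-x})-t_{M_p}(x)|.$$

Put $f_0=\psi_{M_0}$ and $f_p=\psi_{M_p}-\psi_{M_{p-1}}$. Let $V_p(x)$ be the centered average over $J$ of $f_p(e^x\ell_j\cdot Y/\sigma)$. Then

$$U\le\sum_p\Big\{|V_p(0)|+\int_{-1/M_p}^{1/M_p}|V_p'(x)|dx\Big\}.$$

For $|x|\le1$, the functions $f_p(e^xy)$ and $M_p^{-1}\partial_xf_p(e^xy)$ have first and second derivatives in $y$ of order $M_p^{k-1}$. For $p\ge1$ they vanish on $|y|\le M_p/6$, and

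$$1\{|\zeta_j+y|>M_p/6\}\le12|\zeta_j|/M_p+(12|y|/M_p)^k.$$

Lemma 2 therefore applies with $q=k$ and $c_j=C(|\zeta_j|M_p^{k-2}+M_p^{-1})$. This also holds for $p=0$, as $M_0$ is fixed. By Minkowski's inequality,

$$(EU^2)^{1/2}\le Cn^{-1/2}\sum_p(\tau^{1/2}M_p^{k-2}+M_p^{-1})\le C(n^{-1/2}+\tau M_*^{-3}).\tag{4.4}$$

For $k\le2$ the last step uses $\tau^{1/2}p_*=O(1)$. For $k\ge3$ it uses $(\tau/n)^{1/2}M_*^{k-2}=\tau M_*^{-3}$.

*Step 4.* Let $\hat s$ be the smallest minimizer of $\max_p\{|T_{M_p}(s)|-b(M_p)\}$ on the interval $|\log(s/S^{1/2})|\le1/(2M_0)$. Put $\hat s=0$ if $S=0$.

Suppose that $\sigma$ lies in this interval. By (4.2), the minimum is at most $U$. Put $\hat x=\log(\sigma/\hat s)$, and let $p\le p_*$ be the last index with $|\hat x|\le1/M_p$. By (4.3),

$$|\gamma\hat x|/2\le2U+2b(M_p).$$

If $p<p_*$, then $|\hat x|>1/(2M_p)$, so that $2b(M_p)\le|\gamma\hat x|/4$. In either case $|\hat x|\le C\{U+b(M_{p_*})\}$, and $b(M_{p_*})\le C(\tau M_*^{-3}+n^{-1/2})$. Since $\hat x$ is bounded, $|\hat s^2/\sigma^2-1|\le C|\hat x|$.

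If $\sigma$ lies outside the interval, then $|S-ES|/\sigma^2$ is bounded away from zero. Hence $|\hat s^2/\sigma^2-1|\le C|S-ES|/\sigma^2$. Now (2.2) and (4.4) give (4.1).

*Lower bound for $P_k$.* Write $M=M_*$, $u_0=(3k)^{1/2}$ and $Q(u)=(1-u^2/u_0^2)^k$. Put

$$\lambda=\tau/(32M^2),\qquad\delta=c_0\lambda/M,\qquad v=1+\delta,$$

where $c_0\le1$ will be small. The constants below do not depend on $c_0$. The density

$$q_M(x)=\frac2{\pi M}(1+x^2/M^2)^{-2}$$

has variance $M^2$ and satisfies $q_M*q_M\le Cq_M$. Let $\pi_1$ be the mixture of the point mass at zero and $q_M$, with weights $1-\lambda$ and $\lambda$.

By partial fractions,

$$\frac{Q(v^{1/2}u)}{Q(u)}=\Big(v+\frac{\delta u_0^2}{u^2-u_0^2}\Big)^k=v^k+\sum_\pm\sum_{l=1}^k\frac{c_{l,\pm}}{(u\mp u_0)^l},\qquad|c_{l,\pm}|\le C\delta^l.$$

Remove the poles by putting

$$D(u)=v^k+\sum_\pm\sum_{l=1}^kc_{l,\pm}\frac{1-\chi(M(u\mp u_0))}{(u\mp u_0)^l}.$$

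This function is real and even, and $D(0)=1$.

The inverse Fourier transform of $u^{-l}\{1-\chi(u)\}$ is $O(x^{-4})$, because the fourth derivative is integrable. It is also bounded near zero, by integrability for $l\ge2$ and by Dirichlet's integral for $l=1$. Hence $D-v^k$ is the transform of a real even function $\Delta$ with

$$|\Delta|\le C\sum_l(\delta M)^lq_M\le Cc_0\lambda q_M .$$

For small $c_0$ we get $|\pi_1*\Delta|\le\lambda q_M$. Thus $\pi=v^k\pi_1+\pi_1*\Delta$ is a symmetric probability measure with $\pi\le3\pi_1$. Put $\pi_0=\pi*N(0,\delta/3)$.

Take the $\theta_j$ independent, with law $\pi_0$ when $\sigma^2=1$ and with law $\pi_1$ when $\sigma^2=v$. Both laws have mean zero and variance at most $\tau/8$. So $e_0,e_1\le1/8$ by Markov's inequality.

Let $p_0,p_1$ be the two densities of $Y_1$. The transform of $p_1-p_0$ is

$$\hat\pi_1(u)\sum_\pm\sum_{l=1}^kc_{l,\pm}\,e^{-vu^2/6}\frac{Q(u)}{(u\mp u_0)^l}\,\chi(M(u\mp u_0)).$$

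In the variable $y=M(u\mp u_0)$, each summand is supported on $[-2,2]$. Together with its first four derivatives it is $O(\delta^lM^{l-k})$. Therefore $|p_1-p_0|\le C\delta M^{1-k}q_M$. On the other hand, $p_1(x)\ge\lambda Eq_M(x-v^{1/2}\varepsilon_1)\ge c\lambda q_M(x)$. Consequently

$$\int\frac{(p_1-p_0)^2}{p_1}\le\frac{C\delta^2M^{2-2k}}\lambda\le\frac{Cc_0^2}n.$$

For small $c_0$ this gives $e\le1/2$ for the $n$ observations. Lemma 1 yields $R_n\ge c\delta^2$, and $\delta^2$ is a constant multiple of $\tau^2(n\tau)^{-3/(k+1)}$. ∎

REMARK. Cannon [5] used spectral zeros to identify the extent of a blur in an image. Belomestny and Goldenshluger [2] studied the effect of the multiplicity of zeros in density deconvolution with completely known noise. Theorem 3 gives the best bound which depends on $k$ alone. We do not claim that it is exact for every law with such a zero.

## 5. Asymptotic results for splines and Sobolev balls

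We first return to the model of Section 1.

**THEOREM 4.** *Let $\Omega$ be the roughness matrix of the natural cubic splines. Suppose that the numbers $n(t_{j+1}-t_j)$ are bounded away from zero and infinity. Then* (A1)–(A3) *hold and $\sum\omega_j\asymp n^4$. In particular, if $r/n^{7/2}\to\infty$ and $r/n^4\to0$, then*

$$R_n=\{(1+\Lambda)^{-2}+o(1)\}\Big(r\Big/\sum_j\omega_j\Big)^2 .$$

PROOF. Put $h_j=t_{j+1}-t_j$. By Green and Silverman [9, Theorem 2.1], $\Omega=\Gamma^TW^{-1}\Gamma$. Here $\Gamma=D_{n-1}\operatorname{diag}(h_j^{-1})D_n$, where $D_p$ is the first difference operator on $\boldsymbol R^p$. The matrix $W$ is tridiagonal, with diagonal entries $(h_{j-1}+h_j)/3$ and adjacent entries $h_j/6$.

By diagonal dominance, the spectrum of $nW$ lies in a fixed compact subinterval of $(0,\infty)$. Also $\|\Gamma\|=O(n)$ and $\operatorname{tr}\Gamma^T\Gamma\asymp n^3$. This gives $\operatorname{tr}\Omega\asymp n^4$ and (A1).

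The eigenvalues of $D_p^TD_p$ are $4\sin^2\{\pi j/(2p)\}$, $0\le j<p$. So $\|D_px\|\ge\rho\|x\|$ on a subspace of codimension at most $\rho p+1$. Hence $x^TAx\ge c\rho^4\|x\|^2$ on a subspace of codimension at most $2\rho n+2$. This proves (A2).

Finally, take $B=(n/\operatorname{tr}\Omega)^{1/2}W^{-1/2}\Gamma$ with two zero rows added. Approximate $(nW)^{-1/2}$ by a polynomial in $nW$. This shows that $B$ is within $\rho$, in operator norm, of a band matrix whose width does not depend on $n$. The entries of $B$ outside the band have sum of squares at most $\rho^2n$. Those inside it with modulus at most $c$ contribute $O(c^2n)$. This proves (A3). ∎

The next theorem concerns a fixed radius. Let $n^{1/d}$ be an odd integer, and let the design be the regular grid of $n$ points on the unit $d$-dimensional torus. Let $g(t)=\sum g_\nu e^{2\pi i\nu\cdot t}$ be real, the sum being over integer vectors with $\max_l|\nu_l|<n^{1/d}/2$. We impose

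$$\sum_\nu\|\nu\|^{2\alpha}|g_\nu|^2\le r\sigma^2,\tag{5.1}$$

with $r>0$ and $\alpha>0$ fixed. Put $c_{\alpha,d}=\int_{[-1/2,1/2]^d}\|x\|^{2\alpha}dx$.

**THEOREM 5.** *Under* (5.1), *if $\alpha<d/4$, then*

$$\lim_{n\to\infty}n^{4\alpha/d}R_n=\left\{\frac r{c_{\alpha,d}(1+\Lambda)}\right\}^2.$$

*If $P$ has all moments and $\varphi$ has a real zero of multiplicity $k$, then for every $\alpha>0$*

$$R_n=O\big(n^{-1}+n^{-\{3+(4k-2)\alpha/d\}/(k+1)}\big),$$

*and this order is exact for $P_k$.*

PROOF. The matrix $\Omega$ has eigenvalues $\|\nu\|^{2\alpha}/n$. This gives (A1), (A2) and $\tau\sim(r/c_{\alpha,d})n^{-2\alpha/d}$. The matrix $B=A^{1/2}$ is a convolution whose symbol is a bounded multiple of $\|x\|^\alpha$ on $[-1/2,1/2]^d$. This symbol is a uniform limit of trigonometric polynomials, so (A3) follows as in Theorem 4. Now apply Theorems 1 and 3. ∎

Thus the usual threshold $\alpha=d/4$ for a risk of order $n^{-1}$ applies to every law with $\Lambda<\infty$. For $P_k$ it becomes $\alpha=d(k-2)/(4k-2)$, which increases to $d/4$ with $k$. For a law with all moments and a simple or double zero, such as the uniform or the triangular law, $R_n=O(n^{-1})$ for every $\alpha>0$ and every $d$.

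REMARK 1. Infinite divisibility is not enough for the optimality of quadratic estimators. Let $P$ be infinitely divisible with normal variance $v_0$ and a Lévy density $f$ in the Schwartz class. Integration by parts shows that $\mu$ has an atom $v_0$ at zero and the density $-x^2(xf(x))'/2$ elsewhere. Hence

$$\Lambda=1+\int x^2\max\{(xf(x))',0\}\,dx .$$

Taking $f$ rapidly oscillating and varying its total mass, we see that every value in $[1,\infty)$ occurs.

REMARK 2. The standardized laws with density proportional to $e^{-|x|^p}$, $p\ge1$, show all three types of behavior.

For $p=1$ and $p=2$ they are self-decomposable, so $\Lambda=1$.

For $1<p<2$, $\varphi$ is proportional to a symmetric stable density. It is positive, and $\varphi^{(l)}/\varphi=O(|u|^{-l})$ at infinity. So $m$ and $m'$ are square integrable, and $\mu$ has an integrable density. The tails of $P$ are too light for a non-normal infinitely divisible law [13, Theorem 26.1]. Hence $1<\Lambda<\infty$, and quadratic estimators have the right rate with the wrong constant in the range of Theorem 1.

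For $p>2$, $e^{-|x|^p}$ is not a characteristic function, so $\varphi$ changes sign. Then $\Lambda=\infty$, and in the same range quadratic estimators do not attain the minimax rate.
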